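# Optimal Convergence Rates for Computing Fixed Points of Generalized Averaged Nonexpansive Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how small the fixed-point residual of a generalized averaged nonexpansive (GAN) operator with exponent $\gamma>1$ can be made with $k$ evaluations of the operator. The rate $o(k^{-1/\gamma})$ proved by Lin and Xu for the Picard iteration is slower than the rate $O(k^{-1})$ that the Halpern iteration attains for every nonexpansive operator. We show that for the Euclidean norm and $1<\gamma\le2$ the optimal dimension-free rate is $k^{-\gamma/(2\gamma-2)}$. It is attained by a method that knows neither the parameters of the operator nor the distance to a solution, and no randomized method improves on it. For norms with smoothness of power type $p$, the optimal rate among span methods is $k^{-\max\{1,\gamma^*/p^*\}}$, where the star denotes the conjugate exponent. In contrast, no method with coefficients fixed in advance beats $k^{-1}$ for any $\gamma>1$, even in the Euclidean plane. We apply the method to convex optimization problems that need not satisfy any Hölder error bound.

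## 1. Introduction

This paper concerns the cost of finding an approximate fixed point of a generalized averaged nonexpansive (GAN) operator. Lin and Xu [14] defined these operators by replacing the squares in the inequality that characterizes averaged operators with an arbitrary power $\gamma$. They proved that the Picard iteration $x^{k+1}=Tx^k$ converges and that $\|x^k-Tx^k\|=o(k^{-1/\gamma})$. For $\gamma<2$ this improves the rate known for the Picard iteration of an averaged operator.

Faster iterations are available, however. The Halpern iteration [9] has residual $O(k^{-1})$ for every nonexpansive operator with a fixed point, in every norm [7, 17]. Its exact bound in Hilbert spaces was found by Lieder [13], and Park and Ryu [16] proved that no deterministic method does better in high dimension. Later work gives $o(k^{-1})$ for each individual operator on a Hilbert space [3] and sharper constants in general norms [4, 12]. Higher powers of $k$ have been obtained under Hölder-type error bounds or growth conditions [2, 14, 16], which GAN operators need not satisfy. Thus, as far as we know, the best available power of $k$ for GAN operators with exponent $\gamma>1$ does not depend on $\gamma$ at all. This raises two questions. Does the exponent make fixed points easier to compute when the method may be chosen freely? If it does, what is the optimal rate?

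We answer both questions. For the Euclidean norm the optimal rate is
$$
k^{-\frac{\gamma}{2(\gamma-1)}}\quad\text{for }1<\gamma\le2,\qquad k^{-1}\quad\text{for }\gamma\ge2 .
$$
For example, when $\gamma=3/2$ the Picard, Halpern and optimal bounds have orders $k^{-2/3}$, $k^{-1}$ and $k^{-3/2}$. The optimal power tends to infinity as $\gamma\downarrow1$. Since the definition in [14] allows any norm, we also treat norms with smoothness of power type $p$. Over this class of norms, span methods can beat the order $k^{-1}$ exactly when $\gamma<p$. The gain requires coefficients that react to the observed values of $T$, whereas fixed coefficients are optimal for general nonexpansive operators on Hilbert spaces.

Our main observation is that a Tikhonov term of size $\lambda$ turns the GAN inequality into an angle condition with cosine of order $\lambda^{1-1/\gamma}$. We exploit it with two known devices. One is the normalized step of geometrically decreasing length, due to Shor [18] and Goffin [8]. The other is the recursive regularization of Allen-Zhu [1], developed for monotone operators by Chen and Luo [6] and in parameter-free form by Lan, Ouyang and Zhang [11]. Our lower bounds adapt the polynomial and chain constructions of [15, 16], together with the technique of [5, 20] for hiding a chain from a randomized method.

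The paper has seven sections. Section 2 specifies the methods and norms under consideration. Section 3 establishes the angle condition. The accelerated method is analyzed in Section 4, and matching lower bounds are proved in Section 5. Section 6 gives an application to convex optimization, and Section 7 concludes.

## 2. Fixed-point methods and smooth norms

In this section we fix the class of operators, the model of computation and the assumption on the norm. For $T:\mathbb R^n\to\mathbb R^n$ we always write $F:=\mathcal I-T$, where $\mathcal I$ is the identity. For $t>1$ we write $t^*:=t/(t-1)$.

**Definition 2.1** ([14]). Let $\gamma,\mu>0$. An operator $T$ is *$\mu$-GAN with exponent $\gamma$* with respect to a norm $\|\cdot\|$ if
$$
\|Tx-Ty\|^\gamma+\mu\|Fx-Fy\|^\gamma\le\|x-y\|^\gamma\quad\text{for all }x,y\in\mathbb R^n. \tag{2.1}
$$
The set of such operators that have a fixed point is denoted by $\Omega_\mu^\gamma$.

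Decreasing $\mu$ weakens (2.1), so we assume throughout that $0<\mu\le1$. Every GAN operator is nonexpansive, and hence $F$ is $2$-Lipschitz. The proof of [14, Proposition 3.4] shows that
$$
\Omega_\mu^{\gamma_1}\subset\Omega_{\mu^{\gamma_2/\gamma_1}}^{\gamma_2}\quad\text{for }\gamma_1<\gamma_2. \tag{2.2}
$$

Let $x^0$ be an initial vector, and let $R:=d(x^0,\operatorname{Fix}(T))$. A *method* computes each $x^k$, in any measurable way, from $x^0$, the values $Tx^0,\dots,Tx^{k-1}$ and a random seed. It is a *span method* if
$$
x^k=x^0-\sum_{j=0}^{k-1}h_{kj}Fx^j
$$
for some real numbers $h_{kj}$. It has *fixed coefficients* if these numbers are chosen in advance, independently of $T$. We measure the error by the residual $\|Fx^k\|$. For the Picard iteration this is the quantity whose decay is called the local convergence rate in [14].

The Halpern iteration $x^k=\frac{2}{k+2}x^0+\frac{k}{k+2}Tx^{k-1}$ has fixed coefficients. In any norm, and for any nonexpansive $T$ with a fixed point, it satisfies [7, 17]
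$$
\|Fx^k\|\le \frac{8R}{k+1}. \tag{2.3}
$$

We next describe the norms. If a norm is differentiable at $w\ne0$, its derivative $J_w$ is a linear functional with $J_w(w)=\|w\|$ and $|J_w(v)|\le\|v\|$ for all $v$.

**Definition 2.2.** Let $p\in(1,2]$ and $K\ge1$. A norm is *$(p,K)$-smooth* if it is differentiable away from the origin and
$$
\|w+v\|^p\le\|w\|^p+p\|w\|^{p-1}J_w(v)+K\|v\|^p\quad\text{for all }w\neq0\text{ and all }v. \tag{2.4}
$$

Every inner product norm is $(2,1)$-smooth, and the $\ell_q$ norm is $(2,q-1)$-smooth for $2\le q<\infty$ [21]. We also need the following standard example.

**Lemma 2.3.** *For $p\in(1,2]$, the $\ell_p$ norm on $\mathbb C^m=\mathbb R^{2m}$, and hence on $\mathbb R^m$, is $(p,2)$-smooth.*

*Proof.* For $a,b\in\mathbb C$ we have
$$
\big||a|^{p-2}a-|b|^{p-2}b\big|\le2|a-b|^{p-1}.
$$
Indeed, fix $s=|a|$ and $t=|b|$. As functions of the cosine of the angle between $a$ and $b$, the square of the left side is affine and the square of the right side is concave. It therefore suffices to check the cosines $\pm1$. There the claim follows from $|s^{p-1}-t^{p-1}|\le|s-t|^{p-1}$ and $s^{p-1}+t^{p-1}\le2(s+t)^{p-1}$.

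The gradient of $|a|^p$ is $p|a|^{p-2}a$. Integrating it along a segment gives (2.4) with $K=2$ in each coordinate, and we sum over the coordinates. ∎

For $\gamma>1$ and $k\ge1$, our results are expressed through
$$
E_p(k):=\min\left\{k^{-1},\ \mu^{-\frac1{\gamma-1}}\,k^{-\gamma^*/p^*}\right\}.
$$
Note that $E_p(k)=k^{-1}$ when $\gamma\ge p$.

## 3. Regularization of GAN operators

In this section we show that a regularized residual points away from its zero at a controlled angle, and we use this to approach the zero by normalized steps. Here and in Section 4 the norm is $(p,K)$-smooth, and
$$
\kappa:=\frac{p}{2K^{1/p}}\in(0,1].
$$

Let $T\in\Omega_\mu^\gamma$ with $\gamma\ge1$. For $w:=x-y\ne0$ put $s:=\|Fx-Fy\|/\|w\|$. By (2.1) and Bernoulli's inequality,
$$
J_w(Fx-Fy)\ge\|w\|-\|Tx-Ty\|\ge\left(1-(1-\mu s^\gamma)^{1/\gamma}\right)\|w\|\ge\frac{\mu s^\gamma}{\gamma}\|w\|. \tag{3.1}
$$
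For $\gamma=1$ and the Euclidean norm, (3.1) says that $F$ is $\delta$-monotone in the sense of [10], with $\delta=\mu$. For $\gamma>1$ the angle bound in (3.1) degenerates as $s\to0$. Regularization removes this degeneracy.

For $\lambda>0$, we call $G$ a *$\lambda$-regularization* of $F$ if $Gx=Fx+\lambda(x-a)$ for some $a\in\mathbb R^n$. Adding a term $\nu(x-y)$ with $\nu>0$ to a $\lambda$-regularization yields a $(\lambda+\nu)$-regularization. One evaluation of $G$ costs one evaluation of $T$.

**Proposition 3.1.** *Let $T\in\Omega_\mu^\gamma$ with $\gamma\in(1,2]$, and let $G$ be a $\lambda$-regularization of $F$. Then $G$ has a unique zero $z$, and the following hold for $x\ne z$:*

*(i) $\lambda\|x-z\|\le\|Gx\|$.*

*(ii) $J_{x-z}(Gx)\ge\delta(\lambda)\|Gx\|$, where $\delta(\lambda):=\min\left\{\frac12,\ \mu^{1/\gamma}\lambda^{1/\gamma^*}\right\}$.*

*Proof.* The zeros of $G$ are the fixed points of the contraction $x\mapsto(Tx+\lambda a)/(1+\lambda)$, so there is exactly one. Let $w:=x-z$ and $s:=\|Fx-Fz\|/\|w\|$. Since $Gx=Fx-Fz+\lambda w$, inequality (3.1) and the triangle inequality give
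$$
J_w(Gx)\ge\left(\frac{\mu s^\gamma}{\gamma}+\lambda\right)\|w\|,\qquad \|Gx\|\le(s+\lambda)\|w\|.
$$
The first estimate implies (i). By Young's inequality,
$$
\frac{\mu s^\gamma}{\gamma}+\lambda=\left(\frac{\mu s^\gamma}{\gamma}+\frac{\lambda}{\gamma^*}\right)+\frac\lambda\gamma\ge\mu^{1/\gamma}\lambda^{1/\gamma^*}s+\frac\lambda2\ge\delta(\lambda)(s+\lambda).
$$
Together with the two estimates above, this proves (ii). ∎

The next lemma is a version for smooth norms of the Euclidean estimate of Shor and Goffin [8, 18].

**Lemma 3.2.** *Let $\delta>0$ and suppose that $\tau:=(\kappa\delta)^{p^*}\le\frac12$. If $0<\|w\|\le r$, $\|v\|=1$ and $J_w(v)\ge\delta$, then*
$$
\left\|w-(\tau/K)^{1/p}rv\right\|\le(1-\tau)^{1/p}r .
$$

*Proof.* Put $t:=\|w\|/r$. Since $p\delta(\tau/K)^{1/p}=2\kappa\delta\,\tau^{1/p}=2\tau$, inequality (2.4) yields
$$
r^{-p}\left\|w-(\tau/K)^{1/p}rv\right\|^p\le t^p-2\tau t^{p-1}+\tau .
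$$
The right side is convex in $t\in[0,1]$. Its values at the endpoints are $\tau$ and $1-\tau$, and $\tau\le1-\tau$. ∎

We now iterate this step. Given $G$, a vector $y$, a radius $r\ge0$ and $\delta\in(0,\frac12]$, set $\tau:=(\kappa\delta)^{p^*}\le\frac14$ and $m:=\lceil6/\tau\rceil$. Starting from $\xi^0:=y$, compute
$$
\xi^{j+1}:=\xi^j-(\tau/K)^{1/p}(1-\tau)^{j/p}\,r\,\frac{G\xi^j}{\|G\xi^j\|},\qquad j=0,\dots,m-1,
$$
where the step is zero if $G\xi^j=0$. We write $\mathcal S(G,y,r,\delta):=\xi^m$. Computing it takes at most $7(\kappa\delta)^{-p^*}$ evaluations.

**Corollary 3.3.** *In the setting of Proposition 3.1, if $\|y-z\|\le r$ and $\delta\le\delta(\lambda)$, then $\|\mathcal S(G,y,r,\delta)-z\|\le r/20$.*

*Proof.* If an iterate equals $z$, so do all later ones. Otherwise Proposition 3.1 (ii) and Lemma 3.2 give $\|\xi^j-z\|\le(1-\tau)^{j/p}r$ by induction. Finally, $(1-\tau)^{m/p}\le e^{-3}<1/20$. ∎

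## 4. Convergence rate analysis of an accelerated method

In this section we construct the accelerated method and prove its rate. Corollary 3.3 reduces the distance to the zero of $G$. To reduce the residual $\|Gy\|$ without losing a logarithmic factor, we add further regularizing terms centered at successive approximations.

Let $G$ be a $\lambda$-regularization of $F$, let $y\in\mathbb R^n$, and let $M$ be a positive integer. Put $G_0:=G$, $y^0:=y$ and $r_i:=10^{-i}\|Gy\|/\lambda$. For $i=1,\dots,M$ define
$$
y^i:=\mathcal S\left(G_{i-1},\,y^{i-1},\,r_{i-1},\,\frac{i}{2M}\right),\qquad G_ix:=G_{i-1}x+2^{i-1}\lambda(x-y^i). \tag{4.1}
$$
We write $\mathcal A(G,\lambda,y,M):=y^M$.

**Algorithm 1.** Set $u^0:=x^0$, and let $H_lx:=Fx+2^{-l}(x-x^0)$ for $l\ge0$. At stage $l=1,2,\dots$, compute
$$
u:=\mathcal A(H_l,2^{-l},u^{l-1},M)\qquad\text{for }M=1,2,4,\dots
$$
until $\|H_lu\|\le\frac14\|H_lu^{l-1}\|$. Then accept $u^l:=u$.

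Let $\bar x^k$ be the last vector $u^l$ accepted within $k$ evaluations of $T$, with $\bar x^k=u^0$ if no stage has been completed. Stopping after $k$ evaluations and returning $\bar x^k$ is a span method. It uses the constants $p$ and $K$ of the norm, but it does not use $\gamma$, $\mu$ or $R$. The main result of this section is the following.

**Theorem 4.1.** *Let the norm be $(p,K)$-smooth, and let $T\in\Omega_\mu^\gamma$ with $\gamma\in(1,2]$. Then for every $x^0\in\mathbb R^n$ and every $k\ge1$,*
$$
\|\bar x^k-T\bar x^k\|\le C\,\mu^{-\frac1{\gamma-1}}\,R\,k^{-\gamma^*/p^*},
$$
*where $C$ depends only on $\gamma$, $p$ and $K$. For an inner product norm the power of $k$ is $-\gamma/(2\gamma-2)$.*

For the proof we first determine how large $M$ has to be.

**Lemma 4.2.** *Under the hypotheses of Theorem 4.1, let $G$ be a $\lambda$-regularization of $F$ with $\lambda\le1$. If*
$$
M\ge M(\lambda):=\gamma^*\mu^{-1/\gamma}\lambda^{-1/\gamma^*},
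$$
*then the vector $y^M$ in (4.1) satisfies $\|Gy^M\|\le\frac14\|Gy\|$.*

*Proof.* The operator $G_i$ is a $2^i\lambda$-regularization of $F$. Let $z^i$ be its zero. Since $2^t\ge1+t/2$ for $t\ge0$, we have $i\le2\gamma^*2^{(i-1)/\gamma^*}$. Hence, for $1\le i\le M$,
$$
\frac{i}{2M}\le\min\left\{\frac12,\ \mu^{1/\gamma}(2^{i-1}\lambda)^{1/\gamma^*}\right\}=\delta(2^{i-1}\lambda). \tag{4.2}
$$

We show by induction that $\|y^i-z^i\|\le r_i$. For $i=0$ this is Proposition 3.1 (i). If it holds for $i-1$, then (4.2) and Corollary 3.3 give
$$
\|y^i-z^{i-1}\|\le r_{i-1}/20=r_i/2. \tag{4.3}
$$
Moreover, $G_iz^{i-1}=2^{i-1}\lambda(z^{i-1}-y^i)$. Proposition 3.1 (i), applied to $G_i$, therefore yields
$$
\|z^{i-1}-z^i\|\le\tfrac12\|z^{i-1}-y^i\|\le r_i/4. \tag{4.4}
$$
Adding (4.3) and (4.4) completes the induction.

The same two inequalities show that
$$
\|y^i-z^M\|\le\frac{r_i}2+\frac14\sum_{j=i}^Mr_j\le r_i,\qquad1\le i\le M.
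$$
Since $G_Mz^M=0$, it follows that
$$
\|Gz^M\|\le\sum_{i=1}^M2^{i-1}\lambda\|z^M-y^i\|\le\frac{\lambda r_0}{2}\sum_{i\ge1}5^{-i}=\frac{\lambda r_0}8 .
$$
Finally, $M\ge\gamma^*\lambda^{-1/\gamma^*}\ge2+\ln(1/\lambda)$, so $r_M\le\lambda r_0/100$. As $G$ is $3$-Lipschitz,
$$
\|Gy^M\|\le\|Gz^M\|+3r_M\le\left(\frac18+\frac3{100}\right)\lambda r_0\le\frac14\|Gy\|. \qquad ∎
$$

*Proof of Theorem 4.1.* Every stage terminates by Lemma 4.2. We first prove by induction that
$$
\|H_lu^l\|\le2^{1-l}R,\qquad l\ge0. \tag{4.5}
$$
For $l=0$ this reads $\|Fx^0\|\le2R$, which holds because $F$ is $2$-Lipschitz. Suppose that (4.5) holds for some $l$. Let $z$ be the zero of $H_l$, and let $\hat x$ be a fixed point nearest to $x^0$. Proposition 3.1 (i) gives $\|u^l-z\|\le2R$ and $\|\hat x-z\|\le2^l\|H_l\hat x\|=R$. Thus
$$
\|u^l-x^0\|\le4R. \tag{4.6}
$$
Consequently $\|H_{l+1}u^l\|\le2^{1-l}R+2^{-l-1}\cdot4R=2^{2-l}R$, and the acceptance test gives (4.5) for $l+1$. Combining (4.5) and (4.6), we obtain
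$$
\|Fu^l\|\le6\cdot2^{-l}R,\qquad l\ge0. \tag{4.7}
$$

We next count evaluations. Since $p^*\ge2$, one call of $\mathcal A$ together with its acceptance test costs at most
$$
1+7\sum_{i=1}^M\left(\frac{2M}{\kappa i}\right)^{p^*}\le13\left(\frac{2M}\kappa\right)^{p^*}.
$$
By Lemma 4.2, the last value of $M$ at stage $l$ is less than $2M(2^{-l})$. Summing a geometric series with ratio $2^{-p^*}\le\frac14$, we see that stage $l$ costs at most $18\left(4M(2^{-l})/\kappa\right)^{p^*}$. Put $\theta:=p^*/\gamma^*$. Then stages $1,\dots,l$ together cost at most $B\,2^{l\theta}$, where
$$
B:=\frac{18}{1-2^{-\theta}}\left(\frac{4\gamma^*}{\kappa}\right)^{p^*}\mu^{-p^*/\gamma}.
$$

Let $l\ge0$ be the number of stages completed within $k$ evaluations, so that $\bar x^k=u^l$. Then $k<B\,2^{(l+1)\theta}$, and (4.7) gives $\|F\bar x^k\|\le12(B/k)^{1/\theta}R$. Since $p^*/(\gamma\theta)=1/(\gamma-1)$, this is the asserted bound. ∎

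One may alternate the evaluations of Algorithm 1 with those of the Halpern iteration and keep the output with the smaller residual. Theorem 4.1 and (2.3) then give the following.

**Corollary 4.3.** *For each $(p,K)$-smooth norm there is a span method, independent of $\gamma$, $\mu$ and $R$, whose residual after $k$ evaluations is at most $C(\gamma,p,K)\,E_p(k)\,R$ for every $\gamma>1$ and every $T\in\Omega_\mu^\gamma$.*

## 5. Lower bound analysis

In this section we show that Corollary 4.3 has the optimal dependence on both $k$ and $\mu$. The competing methods may know $\gamma$, $\mu$, the bound on $R$ and the index $k$ at which they are judged. We first treat the Euclidean norm, for which no restriction on the method is needed.

**Theorem 5.1.** *For each $\gamma>1$ there is $c>0$ with the following property. Let $\mu\in(0,1]$ and $k\ge1$, and let $n$ be sufficiently large in terms of $k$. For every randomized method on Euclidean $\mathbb R^n$ with $x^0=0$, there is $T\in\Omega_\mu^\gamma$ with $R\le1$ such that, with probability at least $\frac12$,*
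$$
\|x^k-Tx^k\|\ge c\,E_2(k).
$$

The proof rests on two lemmas. The first is a test for membership in $\Omega_\mu^\gamma$ that is valid in every norm.

**Lemma 5.2.** *Let $\gamma>1$, $q\in(1,2]$, $\mu\in(0,1]$, $k\ge1$ and $\sigma:=1/(k+1)$. There is $b\in(0,\frac12]$ such that every operator that has a fixed point and satisfies*
$$
\|Tx-Ty\|^q\le\left(1-\frac{b\sigma}4\right)\|x-y\|^q-\frac{b^{1-q}}8\|Fx-Fy\|^q\quad\text{for all }x,y \tag{5.1}
$$
*belongs to $\Omega_\mu^\gamma$. Moreover, $b\sigma\ge c\,E_q(k)$, where $c>0$ depends only on $\gamma$ and $q$.*

*Proof.* Suppose first that $\gamma\le q$. For $x\ne y$ put $s:=\|Fx-Fy\|/\|x-y\|$. We raise (5.1) to the power $\gamma/q\in(\frac12,1]$. Bernoulli's inequality and the bound $X+Y\ge X^{1-\gamma/q}Y^{\gamma/q}$ for $X,Y\ge0$ give
$$
\frac{\|Tx-Ty\|^\gamma}{\|x-y\|^\gamma}\le1-\frac1{16}\left(b\sigma+b^{1-q}s^q\right)\le1-\frac1{16}b^{1-\gamma}\sigma^{1-\gamma/q}s^\gamma .
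$$
Hence (2.1) holds for
$$
b:=\min\left\{\frac12,\ \left(\frac{\sigma^{1-\gamma/q}}{16\mu}\right)^{\frac1{\gamma-1}}\right\}.
$$
For this choice $b\sigma=\min\{\sigma/2,\ (16\mu)^{-1/(\gamma-1)}\sigma^{\gamma^*/q^*}\}$. Since $\sigma\ge1/(2k)$, this is at least $c\,E_q(k)$.

If $\gamma>q$, we apply the first case with $(q,1)$ in place of $(\gamma,\mu)$. This gives $b=16^{-1/(q-1)}$, and $T\in\Omega_1^q\subset\Omega_\mu^\gamma$ by (2.2). Here $E_q(k)=1/k$, so the bound on $b\sigma$ holds again. ∎

The second lemma supplies the hard operators.

**Lemma 5.3.** *Let $b,\sigma\in(0,1)$ and $k\ge1$, and let $n$ be sufficiently large in terms of $\sigma$ and $k$. For every randomized method on Euclidean $\mathbb R^n$ with $x^0=0$, there is an operator $T$ with $R\le1$ such that*
$$
\|Tx-Ty\|^2\le(1-b\sigma)\|x-y\|^2-\frac{1-b}b\|Fx-Fy\|^2\quad\text{for all }x,y, \tag{5.2}
$$
*and $\|Fx^k\|\ge\frac12b\sigma(1-\sigma)^{k/2}$ with probability at least $\frac12$.*

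*Proof.* Put
$$
\rho:=\sqrt{1-\sigma},\qquad N:=\frac2{1-\rho},\qquad\varepsilon:=\frac{\sqrt\sigma\rho^k}{2k+2}.
$$
Let $P$ be the projection onto the ball of radius $N$ about the origin, and let $\varphi(t):=\operatorname{sign}(t)\max\{|t|-\varepsilon,0\}$. For a tuple $\pi=(\pi_0,\dots,\pi_k)$ of distinct indices in $\{1,\dots,n\}$, define
$$
Ux:=\sum_{i=1}^k\varphi\big((Px)_{\pi_{i-1}}\big)e_{\pi_i},\qquad Tx:=(1-b)x+b\left(\sqrt\sigma\,e_{\pi_0}+\rho\,Ux\right), \tag{5.3}
$$
where $e_1,\dots,e_n$ is the standard basis. The operator $U$ is nonexpansive, $\|Ux\|\le\min\{\|x\|,N\}$, and $Ux\perp e_{\pi_0}$. Thus $T$ is a contraction. Its fixed point satisfies $\|\hat x\|^2\le\sigma+\rho^2\|\hat x\|^2$, so $R\le1$.

For $w:=x-y$ and $u:=\rho(Ux-Uy)$ we have $Fx-Fy=b(w-u)$ and
$$
\|Tx-Ty\|^2=(1-b)\|w\|^2+b\|u\|^2-b(1-b)\|w-u\|^2 .
$$
Since $\|u\|\le\rho\|w\|$, this implies (5.2).

We next prove that
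$$
|(Px)_{\pi_k}|\le\varepsilon\quad\Longrightarrow\quad\|Fx\|\ge\tfrac12b\sigma\rho^k. \tag{5.4}
$$
Let $v:=Fx/b=x-\sqrt\sigma e_{\pi_0}-\rho Ux$. If $\|x\|>N$, then $\|v\|\ge(1-\rho)N-1=1$, which suffices. Otherwise $Px=x$. Because $|\varphi(t)-t|\le\varepsilon$, telescoping gives
$$
\left|\sum_{i=0}^k\rho^{k-i}v_{\pi_i}\right|\ge\left|x_{\pi_k}-\sqrt\sigma\rho^k\right|-k\varepsilon\ge\tfrac12\sqrt\sigma\rho^k .
$$
Now (5.4) follows from the Cauchy–Schwarz inequality and $\sum_{i\ge0}\rho^{2i}=1/\sigma$.

It remains to choose $\pi$. Draw it uniformly at random, independently of the seed. Consider an auxiliary run $\tilde x^0,\dots,\tilde x^k$ of the method with the same seed, in which the query $\tilde x^j$ is answered by (5.3) with the sum restricted to $i\le j$. By induction, $\tilde x^j$ depends only on the seed and on $\pi_0,\dots,\pi_{j-1}$. Conditionally on these, each $\pi_i$ with $i\ge j$ is uniform on $n-j$ indices. At most $N^2/\varepsilon^2$ coordinates of $P\tilde x^j$ exceed $\varepsilon$ in absolute value. Hence the event
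$$
|(P\tilde x^j)_{\pi_i}|\le\varepsilon\quad\text{for all }0\le j\le i\le k
$$
fails with probability at most $(k+1)^2N^2/(\varepsilon^2(n-k))$. This is at most $\frac12$ for large $n$.

On this event all omitted terms vanish. The auxiliary run is then the true run, and (5.4) applies to $x^k$. By averaging, there is a fixed $\pi$ for which the event has probability at least $\frac12$ over the seed. ∎

*Proof of Theorem 5.1.* Take $\sigma$ and $b$ from Lemma 5.2 with $q=2$, and take $T$ from Lemma 5.3. Since $b\le\frac12$, inequality (5.2) implies (5.1), so $T\in\Omega_\mu^\gamma$. Moreover, $(1-\sigma)^{k/2}\ge e^{-1/2}>\frac12$. With probability at least $\frac12$ we therefore have $\|Fx^k\|\ge b\sigma/4$, and the bound on $b\sigma$ in Lemma 5.2 finishes the proof. ∎

The proof works in a dimension of order $k^7$. At the endpoint $\gamma=1$, the same operators show that the ratio attained by the Shor–Goffin step is optimal.

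**Corollary 5.4.** *Let the norm be Euclidean, and let $\mu\le1/\sqrt2$. There is a method with $\|Fx^k\|\le2(1-\mu^2)^{k/2}$ for all $T\in\Omega_\mu^1$ with $R\le1$. Conversely, for each $k\ge1$ and sufficiently large $n$, every randomized method satisfies*
$$
\|Fx^k\|\ge\frac{\mu^2}{4(k+3)}(1-\mu^2)^{k/2}
$$
*with probability at least $\frac12$ on some such operator.*

*Proof.* Use $x^{k+1}:=x^k-\mu(1-\mu^2)^{k/2}Fx^k/\|Fx^k\|$, and stop moving if $Fx^k=0$. Let $\hat x$ be a fixed point nearest to $x^0$. Until the method stops, (3.1) and Lemma 3.2 with $\delta=\mu$ give $\|x^k-\hat x\|\le(1-\mu^2)^{k/2}$. This proves the first claim.

For the converse, translate so that $x^0=0$, and apply Lemma 5.3 with $b:=1/(k+3)$ and $\sigma:=\mu^2/(1-b)<1$. With $s:=\|Fx-Fy\|/\|x-y\|$, inequality (5.2) yields
$$
\frac{\|Tx-Ty\|}{\|x-y\|}\le1-\frac12\left(b\sigma+\frac{1-b}bs^2\right)\le1-\mu s .
$$
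Thus $T\in\Omega_\mu^1$. Since $\mu^2\le1-\mu^2$, we have $1-\sigma\ge(1-\mu^2)\left(1-\frac1{k+2}\right)$. Hence $(1-\sigma)^{k/2}\ge\frac12(1-\mu^2)^{k/2}$, and the bound follows. ∎

We now turn to other norms and to methods with fixed coefficients.

**Theorem 5.5.** *For $\gamma>1$ and $p\in(1,2]$ there is $c>0$ such that the following hold for all $\mu\in(0,1]$ and $k\ge1$:*

*(i) There are $m\le2k+3$, a linear operator $T\in\Omega_\mu^\gamma$ on $\mathbb C^m$ with the $\ell_p$ norm, and a vector $x^0$ with $R=1$, for which every span method satisfies $\|Fx^k\|\ge c\,E_p(k)$.*

*(ii) For every method with fixed coefficients there are a linear operator $T\in\Omega_\mu^\gamma$ on the Euclidean plane and a vector $x^0$ with $R=1$ such that $\|Fx^k\|\ge c/k$.*

To prove this we need a growth estimate for polynomials near the compact set
$$
D_q:=\{\zeta\in\mathbb C:\operatorname{Re}\zeta\ge|\zeta|^q\}.
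$$
Estimates of this kind are classical and go back to Bernstein and Szegő (see [19]). We give a direct proof for this set.

**Lemma 5.6.** *For $q\in(1,2]$ there is $A>0$ such that every complex polynomial $Q$ of degree at most $k$ satisfies*
$$
|Q(-\sigma)|\le(1+A\sigma)^k\max_{D_q}|Q|\quad\text{for all }\sigma>0 .
$$

*Proof.* Fix $\phi_0\in(\frac\pi{2q},\frac\pi2)$. Put $t_0:=2\cos\phi_0$, $\beta:=t_0^{2-q}/4$ and $\chi:=-\cos(q\phi_0)\in(0,1]$. Using the principal branch, define
$$
\psi(\omega):=1-\frac1\omega-\beta(1-\omega)^q,\qquad0<|\omega|\le1 .
$$
For $|\omega|=1$ write $1-\omega=te^{i\phi}$, where $|\phi|\le\frac\pi2$ and $t=2\cos\phi$. Then $1-1/\omega=te^{-i\phi}$, so
$$
|\psi(\omega)|\le t+\beta t^q\le2t,\qquad\operatorname{Re}\psi(\omega)=\frac{t^2}2-\beta t^q\cos(q\phi).
$$
If $|\phi|\ge\phi_0$, then $-\cos(q\phi)\ge\chi$. If $|\phi|<\phi_0$, then $t\ge t_0$ and $t^2/2\ge2\beta t^q$. In both cases
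$$
\operatorname{Re}\psi(\omega)\ge\beta\chi t^q\ge\frac{\beta\chi}4|\psi(\omega)|^q .
$$
With $A:=(4/(\beta\chi))^{1/(q-1)}$, the function $\psi/A$ therefore maps the unit circle into $D_q$.

The function $\omega^kQ(\psi(\omega)/A)$ has a removable singularity at the origin. It is holomorphic in the unit disc and continuous on its closure. By the maximum principle,
$$
|Q(\psi(\omega)/A)|\le|\omega|^{-k}\max_{D_q}|Q|.
$$
On $(0,1)$ the function $\psi$ is real and continuous, with limits $-\infty$ and $0$ at the endpoints. Choose $\omega\in(0,1)$ with $\psi(\omega)=-A\sigma$. Then $-A\sigma\le1-1/\omega$, that is, $1/\omega\le1+A\sigma$, and the lemma follows. ∎

*Proof of Theorem 5.5.* Let $q:=p$ for (i) and $q:=\min\{\gamma,2\}$ for (ii). Take $\sigma$ and $b$ from Lemma 5.2, and put $\Sigma:=\{b(\sigma+\zeta):\zeta\in D_q\}$. Applying Lemma 5.6 to $\zeta\mapsto Q(b(\sigma+\zeta))$ and using $k\sigma\le1$, we get
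$$
e^{-A}|Q(0)|\le\max_\Sigma|Q|\quad\text{whenever }\deg Q\le k. \tag{5.5}
$$
Let $z=b(\sigma+\zeta)\in\Sigma$. Since $|\zeta|\le1$, $\sigma\le1$ and $b\le\frac12$, we have
$$
\operatorname{Re}z\ge b(\sigma+|\zeta|^q)\ge b\sigma,\qquad|z|^q\le2b^{q-1}\operatorname{Re}z,\qquad|z|^2\le2b\operatorname{Re}z\le\operatorname{Re}z .
$$
It follows that
$$
|1-z|^q\le(1-\operatorname{Re}z)^{q/2}\le1-\frac{\operatorname{Re}z}2\le1-\frac{b\sigma}4-\frac{b^{1-q}}8|z|^q. \tag{5.6}
$$
Also, when $F$ is linear, induction shows that a span method produces $x^k=Q(F)x^0$ for a polynomial $Q$ with $Q(0)=1$ and $\deg Q\le k$.

We first prove (ii). With fixed coefficients, $Q$ does not depend on $F$. By (5.5) there is $z\in\Sigma$ with $|Q(z)|\ge e^{-A}$. Let $F$ be multiplication by $z$ on $\mathbb C$, and let $x^0:=1$. Then $R=1$, and (5.6) is (5.1), so $T\in\Omega_\mu^\gamma$. Finally, $\|Fx^k\|=|zQ(z)|\ge e^{-A}b\sigma\ge c/k$, because $E_q(k)=1/k$.

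We now prove (i). Let $V(z):=(1,z,\dots,z^k)\in\mathbb C^{k+1}$. By (5.5), no real linear functional strictly separates $e^{-A}V(0)$ from the compact set $\{\omega V(z):|\omega|=1,\ z\in\Sigma\}$. Hence $e^{-A}V(0)$ lies in the convex hull of this set. Carathéodory's theorem gives
$$
e^{-A}V(0)=\sum_{i=1}^m\nu_i\omega_iV(z_i),
$$
where $m\le2k+3$, $z_i\in\Sigma$, $|\omega_i|=1$, $\nu_i>0$ and $\sum_i\nu_i=1$. Therefore every polynomial $Q$ with $Q(0)=1$ and $\deg Q\le k$ satisfies
$$
e^{-A}\le\sum_{i=1}^m\nu_i|Q(z_i)|\le\left(\sum_{i=1}^m\nu_i|Q(z_i)|^p\right)^{1/p}.
$$
Let $F:=\operatorname{diag}(z_1,\dots,z_m)$ and $x^0:=(\nu_1^{1/p},\dots,\nu_m^{1/p})$. The only fixed point is $0$, so $R=1$. Applying (5.6) in each coordinate and summing gives (5.1), so $T\in\Omega_\mu^\gamma$. For every span method,
$$
\|Fx^k\|=\left(\sum_{i=1}^m\nu_i|z_iQ(z_i)|^p\right)^{1/p}\ge e^{-A}b\sigma\ge c\,E_p(k). \qquad ∎
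$$

Part (ii) concerns the last iterate. Selecting an iterate according to its observed residual makes the coefficients depend on $T$.

Table 1 collects the rates. Each entry is a worst case over all dimensions and all norms of the stated class. Case 5 follows from (2.3) and Theorem 5.5 (i) with $p=\min\{\gamma,2\}$.

**Table 1.** Optimal residual rates for GAN operators, for fixed $\mu$ and $R\le1$.

| Case | Norms | Exponent | Methods | Optimal rate |
|---|---|---|---|---|
| 1 | Euclidean | $\gamma=1$, $\mu\le1/\sqrt2$ | all | exponential, with ratio $\sqrt{1-\mu^2}$ |
| 2 | Euclidean | $1<\gamma\le2$ | all | $k^{-\gamma/(2\gamma-2)}$ |
| 3 | Euclidean | $\gamma\ge2$ | all | $k^{-1}$ |
| 4 | $(p,2)$-smooth | $\gamma>1$ | span | $k^{-\max\{1,\gamma^*/p^*\}}$ |
| 5 | arbitrary | $\gamma>1$ | span | $k^{-1}$ |
| 6 | Euclidean | $\gamma>1$ | fixed coefficients | $k^{-1}$ |

## 6. Application to convex optimization

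In this section the norm is Euclidean. Lin and Xu showed that the gradient descent operator has exponent $2$ for every convex function with a Lipschitz gradient, and exponent $1$ when the gradient is bi-Lipschitz [14, Proposition 6.1 and Theorem 6.5]. The intermediate exponents arise when the Hessian may degenerate, provided that its smallest eigenvalue dominates a power of its largest.

**Theorem 6.1.** *Let $f\in C^2(\mathbb R^n)$ have a minimizer and satisfy $0\preceq\nabla^2f\preceq LI$. Suppose that for some $\alpha>1$ and $\eta\in(0,1]$, every matrix $W=\nabla^2f(x)/L$ satisfies*
$$
\lambda_{\min}(W)\ge\eta\,\lambda_{\max}(W)^\alpha. \tag{6.1}
$$
*Then the following hold for $T:=\mathcal I-\nabla f/L$:*

*(i) $T\in\Omega_\mu^\gamma$ with $\gamma=\frac{2\alpha}{\alpha+1}$ and $\mu=\frac12\eta^{1/(\alpha+1)}$.*

*(ii) Algorithm 1 gives $\|\nabla f(\bar x^k)\|\le C(\alpha)\,\eta^{-\frac1{\alpha-1}}\,LR\,k^{-\frac\alpha{\alpha-1}}$.*

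*Proof.* On the matrices $0\preceq W\preceq I$, the function $\lambda_{\min}$ is concave and $\lambda_{\max}^\alpha$ is convex. Those matrices that satisfy (6.1) thus form a closed convex set. For $x\ne y$ this set contains
$$
W:=\frac1L\int_0^1\nabla^2f(y+t(x-y))\,dt,
$$
and $Fx-Fy=W(x-y)$.

Put $w:=(x-y)/\|x-y\|$, $h:=\langle Ww,w\rangle$ and $s:=\|Ww\|$. Then $s^2\le\lambda_{\max}(W)h$ and $h\ge\eta\lambda_{\max}(W)^\alpha$. Eliminating $\lambda_{\max}(W)$ gives $h\ge\eta^{1/(\alpha+1)}s^\gamma=2\mu s^\gamma$. Since also $s^2\le h$,
$$
\|w-Ww\|^\gamma=(1-2h+s^2)^{\gamma/2}\le(1-h)^{\gamma/2}\le1-\frac h2\le1-\mu s^\gamma .
$$
This proves (i). Part (ii) follows from Theorem 4.1, because $\gamma^*/2=\alpha/(\alpha-1)$ and $\gamma-1=(\alpha-1)/(\alpha+1)$. ∎

For $\alpha<2$ this rate is faster than $k^{-2}$, which is the optimal order of the gradient norm over all convex functions with a Lipschitz gradient [11, 15]. The last example shows that it does not come from a hidden error bound.

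**Example 6.2.** Let $g(t)=0$ for $t\le0$ and $g'(t)=te^{-1/t}$ for $t>0$, with $g$ continuous. For $c_i\in\mathbb R^n$ and $r_i>0$, define
$$
f(x):=\frac1m\sum_{i=1}^mg(\|x-c_i\|-r_i),\qquad T:=\mathcal I-\nabla f .
$$
Then $T$ is GAN with every exponent $\gamma>1$, so the residual of Algorithm 1 decays faster than every power of $k$. On the other hand, already for $m=1$, the operator $T$ is not Hölder regular with any exponent, even on bounded sets. In that case its Picard residual from any non-fixed initial vector is not $O(k^{-1-\epsilon})$ for any $\epsilon>0$.

*Proof.* The function $f$ is smooth and coercive. Where $t:=\|x-c_i\|-r_i\le0$, the Hessian of the $i$th summand vanishes. Where $t>0$, its radial and tangential eigenvalues are
$$
a(t):=\left(1+\frac1t\right)e^{-1/t}\le1\qquad\text{and}\qquad a_i(t):=\frac{t}{t+r_i}\,e^{-1/t}\le a(t).
$$
For every $\alpha>1$ the ratio $a_i(t)/a(t)^\alpha$ is positive and continuous. It tends to $\infty$ as $t\downarrow0$ and to $1$ as $t\to\infty$, so it has a positive lower bound. Each summand therefore satisfies (6.1) with $L=1$ and a common $\eta$. By convexity of that condition, so does $f$. Theorem 6.1 and (2.2) give the first assertion.

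Now let $m=1$. A point at distance $t>0$ from $\operatorname{Fix}(T)$ has residual $te^{-1/t}$. This rules out every bound $d(x,\operatorname{Fix}(T))\le C\|Fx\|^\beta$ with $\beta>0$ near $\operatorname{Fix}(T)$.

The distances $t_k$ of the Picard iterates from $\operatorname{Fix}(T)$ satisfy $t_{k+1}=t_k(1-e^{-1/t_k})$ and decrease to $0$. Suppose that the residual $t_k-t_{k+1}$ is $O(k^{-1-\epsilon})$. Then $t_k=O(k^{-\epsilon})$, so $\sum_ke^{-1/t_k}<\infty$. But then $t_k=t_0\prod_{j<k}(1-e^{-1/t_j})$ has a positive limit, a contradiction. ∎

## 7. Conclusions

We have determined the optimal dimension-free residual rate for GAN operators with any exponent $\gamma>1$ in the Euclidean norm, including its dependence on $\mu\le1$. An exponent below $2$ permits a polynomial improvement over the Halpern iteration without any regularity assumption, and one method attains it without knowing the exponent. For norms with smoothness of power type $p$, the threshold $2$ is replaced by $p$.

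Three matters remain open. For $p<2$ our lower bound covers span methods only. The optimal rate for $\gamma=1$ in nonsmooth norms, such as the $\ell_1$ norm, is not determined here. Finally, the operators in our lower bounds are not gradient descent operators, so we do not claim that Theorem 6.1 (ii) is optimal.
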